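# Which Semi-Norms Adjust for a Volatility Confounder? An Exact Criterion and the Best Attainable Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kernel methods for causal inference with a functional covariate require the choice of a semi-norm. This article determines which choices remove confounding by the volatility of the covariate. We take the covariate to be a Gaussian process times an independent random scale with a positive continuous density, and the propensity score to depend on that scale. We consider the usual nonnegative kernels and all nonrandom sequences of semi-norms and bandwidths with a diverging effective sample size. The truncated inverse probability weighting estimator is consistent for all continuous propensity scores if and only if the Gaussian small ball probability is locally a power law with a diverging exponent. Over Lipschitz propensity scores and bounded outcomes, its worst-case bias is at least of order $\sqrt{\log\log n/\log n}$. Under tail conditions on the scale, a projection semi-norm attains this rate. For scaled Brownian curves compared by their $L^2$-distance on $m$ grid points, a consistent bandwidth exists if and only if $m\to\infty$ and $m=o(\log n)$.

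**KEYWORDS:** Causal inference; Functional data; Semi-norm; Small ball probability

## 1. Introduction

Nonparametric regression on curves usually averages over observations that are close in a semi-norm chosen by the researcher (Ferraty and Vieu 2006). Kurisu, Otsu, and Xu (2025, KOX hereafter) brought this method to causal inference. They estimated the propensity score by kernel smoothing and proved that the inverse probability weighting (IPW) estimator of the average treatment effect (ATE) is $\sqrt n$-consistent. Their central condition is that balls of radius $h$ have probability of order $h^\alpha$ for a fixed $\alpha$.

KOX also simulated a market in which a regulator intervenes on volatile days. Investors who compare price curves in the $L^2$-norm obtain a large bias, while those who compare the total variations of the curves do well. The second group, however, uses a semi-metric that is not induced by a semi-norm. Could a better semi-norm have done the same job? If so, which semi-norms work, and how well can the best one perform?

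This article answers these questions when the covariate is a Gaussian scale mixture and treatment depends on its scale. We allow any continuous semi-norm, which may change with the sample size. For nonnegative kernels and a diverging effective sample size, consistency turns out to be equivalent to a local version of the power law assumed by KOX, with an exponent that must diverge. We also find the best rate over all semi-norms and bandwidths. For Lipschitz propensity scores and bounded outcomes, and under tail conditions on the scale, it is $\sqrt{\log\log n/\log n}$.

Local averaging is known to be fragile in infinite dimensions (Preiss 1981; Cérou and Guyader 2006; Preiss, Riss, and Tišer 2021). For a single Gaussian measure on a Hilbert space, Wang et al. (2026) recently proved that ball averages recover every bounded function exactly when each dyadic interval contains boundedly many covariance eigenvalues. Wang (2026) treated all equivalent norms simultaneously. In contrast, we study a mixture of mutually singular Gaussian laws and decide the matter separately for each sequence of semi-norms and bandwidths. Our criterion can hold when that eigenvalue condition fails. Mas (2012) derived slow minimax rates for regression functions that are smooth in a given norm. Our lower bound is of a different kind, since the regression problem is one-dimensional and the loss comes from using a semi-norm.

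Several ideas have precedents. Hall, Marron, and Neeman (2005) observed that high-dimensional nearest neighbors favor populations with small variance. Selecting a distribution by the probability that it gives to a ball is the lossy maximum likelihood of Harrison and Kontoyiannis (2002). Dereich and Lifshits (2005) studied Gaussian balls with random centers, and Lv (2018) allowed the center a different scale in the Brownian case. Our main tool extends the (B)-inequality of Cordero-Erausquin, Fradelizi, and Maurey (2004) to random centers, building on their variance inequality.

Section 2 motivates the model, and Section 3 defines the estimator. Section 4.1 studies the volatility of the neighbors of a curve, and Section 4.2 gives the main theorems. Section 5 applies them to common semi-norms. Proofs are collected in the Appendix.

## 2. Volatility as a Confounder

Intraday price curves differ greatly in amplitude from day to day. In the S&P 500 data of KOX, the 90th percentile of daily total variation is about five times the 10th. A simple model for such curves is
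$$X=e^{U/2}G,\tag{2.1}$$
where $G$ is a Gaussian process and $U$ is the log variance of the day. Student $t$ processes and Brownian motion with a log-normal daily variance are examples.

In this model volatility is an observed confounder. If $G$ is infinite-dimensional, there are continuous linear functionals $g_1,g_2,\ldots$ such that the scores $g_j(G)$ are iid $N(0,1)$. Hence
$$e^U=\lim_{q\to\infty}\frac1q\sum_{j\le q}g_j(X)^2\quad\text{almost surely.}$$
A researcher who knows that only $U$ matters can compute it and adjust for a scalar covariate. The appeal of smoothing over whole curves is that it seems to require no such knowledge. Yet $U$ is not a continuous function of $X$, so nearby curves need not have nearby volatilities.

Model (2.1) is motivated by the simulations of KOX but does not reproduce them. Their grid is fixed, and their Brownian scenario has a constant scale.

## 3. Setup and Estimator

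We observe an iid sample $\{D_i,Y_i,X_i\}_{i=1}^n$, where $D_i$ is a binary treatment and $Y_i=Y_i(D_i)$. The target is $\theta=\mathbb E[Y(1)-Y(0)]$.

**Assumption 1.**

(i) $X$ follows (2.1). Here $G$ is a centered Gaussian element of a separable Banach space with infinite-dimensional support. $U$ is independent of $G$ and has a continuous, strictly positive density $f$ on $\mathbb R$.

(ii) $Y(0)$ and $Y(1)$ are integrable, and the pair is independent of $D$ given $X$. Moreover, $\mathbb P\{D=1\mid X\}=p(U)$ for a continuous $p:\mathbb R\to[c_0,1-c_0]$, where $c_0\in(0,1/2)$ is fixed.

The law of $X$ is held fixed throughout. A conditional law of $(D,Y(0),Y(1))$ given $X$ that satisfies (ii) is called a *design*.

Given a semi-norm $\|\cdot\|_n$, a bandwidth $h_n>0$, and a kernel $K$, let $K_{ij}=K(\|X_j-X_i\|_n/h_n)$. Let $\hat p_i$ be the ratio $\sum_{j\ne i}K_{ij}D_j/\sum_{j\ne i}K_{ij}$, truncated to $[c_0,1-c_0]$, with $0/0=1/2$. Apart from this truncation, the estimator is that of KOX:
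$$\hat\theta=\frac1n\sum_{i=1}^n\left[\frac{D_iY_i}{\hat p_i}-\frac{(1-D_i)Y_i}{1-\hat p_i}\right].\tag{3.1}$$

Let $(X',U',G')$ be an independent copy of $(X,U,G)$. Define
$$\mu_n(x)=\mathbb E[K(\|X'-x\|_n/h_n)],\qquad K_k(a)=(1-a)^k\,\mathbb I\{0\le a\le1\}.$$

**Assumption 2.**

(i) The semi-norms and bandwidths are nonrandom. Each $\|\cdot\|_n$ is continuous and $\mathbb P\{\|G\|_n>0\}>0$.

(ii) $c_KK_k\le K\le C_KK_k$ for some $k\ge0$ and $0<c_K\le C_K<\infty$.

(iii) $n\mu_n(X)\overset p\to\infty$.

Condition (i) covers $L^p$, uniform, and Sobolev norms, as well as projections and grids of growing size. The semi-norm may depend on the law of $X$. Condition (ii) covers the uniform, triangular, Epanechnikov, and biweight kernels. Condition (iii) requires the effective sample size to diverge at a typical curve.

## 4. Asymptotic Theory

### 4.1. Volatility of the Kernel Neighbors

Let $\varphi_n(h)=\mathbb P\{\|G\|_n\le h\}$. Our criterion is the following.

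**Condition P.** There is a sequence $\alpha_n\to\infty$ such that
$$\frac1{\alpha_n}\log\frac{\varphi_n(ah_n)}{\varphi_n(h_n)}\to\log a\qquad\text{for every }a>0.\tag{4.1}$$

Thus $\varphi_n(h)$ behaves like a multiple of $h^{\alpha_n}$ near the bandwidth. Informally, the semi-norm resolves about $\alpha_n$ directions of the curve, and leaves only $o(\alpha_n)$ directions partly resolved.

Condition P concerns balls centered at zero, while the estimator uses balls centered at other curves. To connect the two, fix a semi-norm and a bandwidth $h$. For $t\ge0$ and $y\in\mathbb R$, define
$$\ell(t,y)=-\log\mathbb E\big[K_k\big(e^{y/2}\|G'-\sqrt t\,G\|/h\big)\,\big|\,G\big],\qquad \Lambda(t,y)=\mathbb E[\ell(t,y)].$$
Let $\lambda(y)=\Lambda(0,y)$ and $R(t,y)=\Lambda(t,y)-\lambda(y)$. Subscripts $t$ and $y$ denote partial derivatives. A semi-norm has *finite rank* if it depends on finitely many continuous linear functionals.

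**Proposition 1.** For a semi-norm of finite rank satisfying Assumption 2(i), the following hold.

(i) $0\le\Lambda_t\le\Lambda_y\le(1+t)\Lambda_t$.

(ii) $\Lambda_y-\Lambda_t\le2(1+t)\Lambda_{ty}$.

(iii) $(1+t)\Lambda_t-\Lambda_y\le R$.

(iv) $\Lambda_{tt}\le C(\Lambda_t+\Lambda_{ty})$ for $t\in[1/2,2]$, with an absolute constant $C$.

(v) $\Lambda\ge\{\log(1/\rho)-1\}\{\Lambda_t-(\Lambda_y-\Lambda_t)/(t\rho)\}$ for $t>0$ and $0<\rho<1/e$.

For every continuous semi-norm, $\lambda$ is convex, $\operatorname{Var}\ell(t,y)\le2tR(t,y)$, and, for all $L>0$,
$$\frac{t\{\lambda(y)-\lambda(y-L)\}}{L+2+2t}\le R(t,y)\le\lambda(y+t)-\lambda(y).\tag{4.2}$$

No constant here depends on the dimension. Part (ii) is the key inequality. At $t=0$ and $k=0$ it reduces to convexity of $\lambda$, which is the (B)-inequality. For $t>0$ it yields the lower bound in (4.2), so that $R$ is determined to first order wherever $\lambda$ is nearly linear.

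Let $U_n^*$ be the log variance of a kernel neighbor of $X$, that is,
$$\mathbb P\{U_n^*\in A\mid X\}=\frac{\mathbb E[K(\|X'-X\|_n/h_n)\mathbb I\{U'\in A\}\mid X]}{\mu_n(X)}.$$

**Proposition 2.** Suppose that Assumptions 1(i) and 2(i)–(ii) hold.

(i) Under Condition P, $U_n^*-U\overset p\to0$ and $\log\mu_n(X)=\log\varphi_n(h_n)+O_p(\alpha_n)$.

(ii) If $\mathbb P\{|U_n^*-U|>\epsilon_n\}\to0$ for a positive sequence $\epsilon_n\to0$, then Condition P holds. Moreover, for some $c>0$ and all large $n$,
$$\alpha_n\ge c\,\epsilon_n^{-2},\qquad-\log\varphi_n(h_n)\ge c\,\alpha_n\log(1/\epsilon_n).\tag{4.3}$$

In words, matching the volatility to accuracy $\epsilon$ requires about $\epsilon^{-2}$ directions, and each of them costs about $\log(1/\epsilon)$ in log probability.

### 4.2. Consistency and Best Rate of the IPW Estimator

**Theorem 1.** Under Assumptions 1 and 2, $\hat\theta\overset p\to\theta$ for every design if and only if Condition P holds.

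The theorem applies to each sequence of semi-norms and bandwidths, with no regularity imposed on $\varphi_n$. The criterion involves neither $f$ nor the kernel.

For the rate, let $\mathcal P$ be the set of designs with $|Y(0)|,|Y(1)|\le1$ and $|p(u)-p(u')|\le|u-u'|$. Put $r_n=\sqrt{\log\log n/\log n}$.

**Theorem 2.** Suppose that Assumption 1 holds.

(i) For all semi-norms, bandwidths, and kernels satisfying Assumption 2,
$$\liminf_{n\to\infty}\ r_n^{-1}\sup_{\mathcal P}|\mathbb E[\hat\theta]-\theta|>0.$$

(ii) Suppose also that $\mathbb E[e^{|U|}]<\infty$, that $f$ is bounded, and that $\log f(u)\ge-Ce^{|u|}$ for some $C$. Take
$$\|x\|_n^2=\sum_{j\le q_n}g_j(x)^2,\qquad q_n=\lfloor\log n/\log\log n\rfloor,\qquad h_n=1,$$
and any kernel satisfying Assumption 2(ii). Then Assumption 2 holds and
$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|=O(r_n).$$

The tail conditions hold for normal $U$ and for $t$ processes with more than two degrees of freedom. The semi-norm in (ii) uses the covariance of $G$, but the lower bound also applies to a researcher who knows it.

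Part (i) covers $TV_m(x-x')$, where $TV_m$ is the total variation on $m$ grid points and $m$ is any function of $n$. It does not cover $|TV_m(x)-TV_m(x')|$, the semi-metric of the informed investors in KOX. In our model, therefore, taking the semi-norm of a difference instead of the difference of two summaries rules out every polynomial rate.

**Remark 1 (Higher-order kernels).** The "if" part of Theorem 1 extends to signed polynomial kernels on $[0,1]$. After a change of sign, such a kernel agrees on some $[w_0,1]$ with a kernel satisfying Assumption 2(ii). Suppose that the latter satisfies Assumption 2(iii) and that Condition P holds. By (A.7), the number of observations within $w_0h_n$ of $X$ is $o_p(n\mu_n(X))$, so the two estimators differ by $o_p(1)$. Our lower bounds are proved only for nonnegative kernels.

**Remark 2 (Other confounders).** For a fixed semi-norm and $h_n\to0$, the "if" part also allows a propensity score $p(X,U)$ that is jointly continuous in $U$ and, for that semi-norm, in $X$. The proof is unchanged, because every neighbor lies within $h_n$ of $X$.

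## 5. Illustrations

### 5.1. Brownian Curves on a Grid

In practice, as in KOX, the $L^2$-distance is computed on a grid.

**Corollary 1.** Suppose that Assumptions 1 and 2(ii) hold, $G$ is Brownian motion on $[0,1]$, and $\|x\|_n^2=m_n^{-1}\sum_{j=1}^{m_n}x(j/m_n)^2$.

(i) Condition P holds if and only if $m_n\to\infty$ and $m_nh_n^2\to0$.

(ii) There is a bandwidth sequence that satisfies Assumption 2(iii) and makes $\hat\theta$ consistent for every design if and only if $m_n\to\infty$ and $m_n=o(\log n)$.

A fixed grid cannot reveal the volatility. More surprisingly, a grid with $\log n$ or more points destroys consistency, whichever admissible bandwidth is used.

### 5.2. A Fixed Semi-Norm

**Corollary 2.** Suppose that Assumptions 1 and 2 hold with a fixed semi-norm and $h_n\to0$. Write $\varphi=\varphi_n$.

(i) If $-\log\varphi(h)\sim C(\log(1/h))^\eta$ as $h\to0$, with $C>0$ and $\eta>1$, then $\hat\theta$ is consistent for every design.

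(ii) If $\varphi(h)\asymp h^\alpha$ for some $\alpha>0$, or $-\log\varphi(h)\asymp h^{-\rho}$ for some $\rho>0$, then $\hat\theta$ is inconsistent for some design.

The first case of (ii) does not contradict KOX, whose unconfoundedness assumption conditions on what the semi-norm distinguishes. Part (i) applies to a Hilbert norm in which $G$ has covariance eigenvalues $\exp(-j^\nu)$, $\nu>0$, with $\eta=1+1/\nu$. For $\nu<1$, these eigenvalues violate the condition of Wang et al. (2026). The volatility is then recovered although the Lebesgue differentiation theorem fails for the law of $G$.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the log-concavity of Gaussian measures (Borell 1974) and of marginals of log-concave functions (Prékopa 1973).

### A.1. Proof of Proposition 1

**Lemma 1.** Let $\langle\cdot\rangle$ denote expectation under a density on $\mathbb R^q$ proportional to $e^{-|z|^2/2}$ times a bounded log-concave function. For every polynomial $g$,
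$$\operatorname{Var}g\le\tfrac12\big\langle|\nabla g-\langle\nabla g\rangle|^2\big\rangle+|\langle\nabla g\rangle|^2.$$

*Proof.* We follow Cordero-Erausquin, Fradelizi, and Maurey (2004). By smoothing the log-concave factor, we may assume that the density is $e^{-\Phi}$ with $\Phi$ smooth and $\nabla^2\Phi\ge I$. Let $\mathcal L=\Delta-\nabla\Phi\cdot\nabla$. The functions $\mathcal L\psi$, $\psi\in C_c^\infty$, are dense among centered square integrable functions. Hence
$$\operatorname{Var}g=\sup_\psi\big\{2\langle\nabla g\cdot\nabla\psi\rangle-\langle(\mathcal L\psi)^2\rangle\big\}.$$
Put $b=\langle\nabla\psi\rangle$. Bochner's formula and the Poincaré inequality of Brascamp and Lieb (1976) give
$$\langle(\mathcal L\psi)^2\rangle\ge\langle\|\nabla^2\psi\|_{HS}^2\rangle+\langle|\nabla\psi|^2\rangle\ge2\langle|\nabla\psi-b|^2\rangle+|b|^2.$$
Maximizing separately over $\nabla\psi-b$ and $b$ gives the claim. ∎

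*Basic identities.* For finite rank, we may take $G=\xi\sim N(0,I_q)$, a norm on $\mathbb R^q$, and $h=1$. With $\tau=-y/2$, let
$$v(x,\tau)=-\log\mathbb E[K_k(e^{-\tau}\|\xi-x\|)],$$
so that $\ell(t,y)=v(\sqrt t\,\xi,\tau)$. Let $Z$ have density proportional to $e^{-|z|^2/2}K_k(e^{-\tau}\|z-x\|)$, with expectation $\langle\cdot\rangle$, mean $m$, and covariance $\Sigma$. Put $F=Z\cdot(Z-x)$.

Substituting $z=x+e^\tau b$ and differentiating gives
$$\nabla v=m,\qquad H:=\nabla^2v=I-\Sigma,\qquad v_\tau=\langle F\rangle-q=|m|^2-x\cdot m-\operatorname{tr}H,\tag{A.1}$$
$$\partial_\tau\langle g(Z)\rangle=\langle\nabla g\cdot(Z-x)\rangle-\operatorname{Cov}(g,F).\tag{A.2}$$
The function $v$ is even and convex in $x$, so $0\le H\le I$. Since $Z-x$ is bounded, all derivatives grow polynomially in $x$, and we may differentiate under expectations.

From now on, $\mathbb E$ averages over $x\sim N(0,tI)$. The heat equation and Gaussian integration by parts give $\mathbb E[\operatorname{tr}H]=2\Lambda_t$ and $\mathbb E[x\cdot m]=2t\Lambda_t$. By (A.1),
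$$B:=\mathbb E|m|^2=2\{(1+t)\Lambda_t-\Lambda_y\}.\tag{A.3}$$

*Part (i).* The map $m$ is odd in $x$, so the Gaussian Poincaré inequality gives $0\le B\le t\,\mathbb E[\operatorname{tr}H^2]$. With (A.3), this proves (i), and also
$$2(\Lambda_y-\Lambda_t)\ge t\,\mathbb E[\operatorname{tr}(H-H^2)].\tag{A.4}$$

*Part (ii).* Let $e=m-x$. By (A.2),
$$v_{\tau\tau}=m\cdot e+|e|^2+2\operatorname{tr}\Sigma-\operatorname{Var}F,\qquad m_\tau=e-\operatorname{Cov}(Z,F).$$
Therefore
$$v_{\tau\tau}-2m\cdot m_\tau=-m\cdot e+\big\{|e|^2+2\operatorname{tr}\Sigma-\operatorname{Var}(F-m\cdot Z)\big\}+\operatorname{Var}(m\cdot Z).$$
The gradient of $F-m\cdot Z$ in $Z$ is $2(Z-m)+e$, so Lemma 1 shows that the braces are nonnegative. By (A.1), the left side equals $2\partial_y(\operatorname{tr}H+x\cdot m)$, and $-m\cdot e=-v_\tau-\operatorname{tr}H$. Taking expectations gives $4(1+t)\Lambda_{ty}\ge2\Lambda_y-2\Lambda_t$.

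*Part (iii) and the variance.* Since $v$ is minimized at $x=0$ and $H\le I$,
$$v(0,\tau)\le v(x-m,\tau)\le v(x,\tau)-|m|^2/2.$$
Thus $B\le2R$, which is (iii). The Poincaré inequality gives $\operatorname{Var}\ell\le tB\le2tR$.

*Part (iv).* Differentiating $\Lambda$ twice in $\sqrt t$ gives
$$\Theta:=\mathbb E[x^\top Hx]=2t\Lambda_t+4t^2\Lambda_{tt}.$$
Also $B_t=\mathbb E[x^\top Hm]/t\le\sqrt{\Theta B}/t$. Differentiating (A.3) in $t$ gives $(1+t)\Lambda_{tt}\le\Lambda_{ty}+B_t/2$. Since $\Lambda_{ty}\ge0$ by (i) and (ii),
$$\Theta\le2t\Lambda_t+4t^2\Lambda_{ty}+2t\sqrt{\Theta B}.$$
As $B\le2t\Lambda_t$, we obtain $4t^2\Lambda_{tt}\le\Theta\le C(\Lambda_t+\Lambda_{ty})$.

*Part (v).* Because $K_k\le1$, $v$ is at least the relative entropy of $Z$ with respect to $N(0,I)$. Gaussian laws maximize entropy for a given covariance. Hence, in terms of the eigenvalues $\eta_j$ of $H$,
$$v\ge\tfrac12\sum_j\{-\log(1-\eta_j)-\eta_j\}.$$
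All summands are nonnegative, and those with $\eta_j\ge1-\rho$ are at least $\log(1/\rho)-1$. The number of such eigenvalues is at least $\operatorname{tr}H-\operatorname{tr}(H-H^2)/\rho$. Take expectations and use (A.4).

*The bounds (4.2).* Since $\Lambda_{ty}\ge0$ and $\lambda'(y)=\Lambda_t(0,y)$, the function $\lambda$ is convex. From $0\le\Lambda_t\le\Lambda_y$ we get
$$\lambda(y)\le\Lambda(t,y)\le\lambda(y+t),\tag{A.5}$$
which is the upper bound. Next integrate (ii) over $[0,t]\times[y-L,y]$, using $\Lambda_{ty}\ge0$ in each term.

- The integral of $\Lambda_y$ is at least $t\{\lambda(y)-\lambda(y-L)\}$.
- The integral of $\Lambda_t$ is at most $LR(t,y)$.
- The integral of the right side is at most $2(1+t)R(t,y)$.

This gives the lower bound.

*General semi-norms.* A continuous semi-norm on a separable space is the increasing limit of semi-norms $\max_{j\le N}|l_j(\cdot)|$ with continuous linear $l_j$. Along this sequence $\ell$ and $\Lambda$ increase to their limits. The limits are finite by (A.5), since centered balls have positive Gaussian probability. Convexity and (4.2) pass to the limit, and the variance bound follows from Fatou's lemma. ∎

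### A.2. Proof of Proposition 2(i)

Use Proposition 1 with $k=0$ and the $n$th semi-norm and bandwidth. Put $d_n=\alpha_n/2$. Condition P says that $\{\lambda(y)-\lambda(0)\}/d_n\to y$ for all $y$. Letting $n\to\infty$ and then $L\to\infty$ in (4.2) gives $R(t,y)/d_n\to t$. In particular, $\operatorname{Var}\ell(t,y)=O(d_n)$.

Condition on $U=z$ and fix $w\in(0,1]$. Then
$$-\log\mathbb P\{\|X'-X\|_n\le wh_n\mid X,U'=\zeta\}=\ell(e^{z-\zeta},\zeta-2\log w),$$
and Chebyshev's inequality yields
$$\frac{\ell(e^{z-\zeta},\zeta-2\log w)-\lambda(0)}{d_n}\overset p\to e^{z-\zeta}+\zeta-2\log w.\tag{A.6}$$
The left side is convex in $e^{-\zeta/2}$, by log-concavity. The convergence is therefore locally uniform in $\zeta$ (Pollard 1991).

The limit has its unique minimum at $\zeta=z$. By convexity, with probability tending to one, the left side on $\{|\zeta-z|>\epsilon\}$ is at least the smaller of its values at $z\pm\epsilon$. Integrating against $f>0$ gives
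$$-\log\mathbb P\{\|X'-X\|_n\le wh_n\mid X\}=\lambda(0)+d_n\{1+z-2\log w+o_p(1)\}\tag{A.7}$$
and, for some $\kappa_\epsilon>0$,
$$-\log\mathbb P\{\|X'-X\|_n\le h_n,\ |U'-z|>\epsilon\mid X\}\ge\lambda(0)+d_n\{1+z+\kappa_\epsilon+o_p(1)\}.$$

Choose $w<1$ with $-2\log w<\kappa_\epsilon$. The kernel is bounded, vanishes beyond $1$, and is bounded away from zero on $[0,w]$. The two displays therefore give $\mathbb P\{|U_n^*-z|>\epsilon\mid X\}\overset p\to0$ and the stated order of $\log\mu_n(X)$. Finally, integrate over $z$. ∎

### A.3. Proof of Proposition 2(ii)

*Step 0: Reductions.* By Assumption 2(ii), we may take $K=K_k$. We will find $d_n\to\infty$ such that
$$\frac{\lambda(y)-\lambda(0)}{d_n}\to y\ \text{ for all }y,\qquad d_n\ge c\epsilon_n^{-2},\qquad\lambda(0)\ge c\,d_n\log(1/\epsilon_n).\tag{A.8}$$
This suffices. Indeed, for every $a>0$,
$$\lambda(y-a)-C_a\le-\log\varphi_n(h_ne^{-y/2})\le\lambda(y).$$
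The middle term is thus $\lambda(y)+o(d_n)$, and the proposition follows with $\alpha_n=2d_n$.

We may also assume finite rank. In the approximation at the end of Section A.1, the conditional law of $U_n^*$ converges in total variation, and the convex functions $\lambda$ converge locally uniformly. For each $n$, choose an approximation that changes the probability in the hypothesis, and $\lambda$ on $[-n,n]$, by at most $1/n$.

Write $d(y)=\lambda'(y)$, which is nondecreasing, and let $d_n=d(0)$. We record two consequences of Proposition 1 and (A.5):
$$R(t,y)\le\int_{y-t}^y\Lambda_y(t,y')\,dy'\le t(1+t)\Lambda_t(t,y),\tag{A.9}$$
$$d(y)/3\le\Lambda_t(t,y)\le\Lambda_y(t,y)\le9\,d(y+3)\qquad(t\le2).\tag{A.10}$$
For (A.9), use $\lambda(y)\ge\Lambda(t,y-t)$ and the monotonicity of $\Lambda_t$ in $y$. For (A.10), use $d(y)\le\Lambda_y\le3\Lambda_t$ and
$$\Lambda_t(t,y)\le\Lambda(t,y+1)-\Lambda(t,y)\le\lambda(y+3)-\lambda(y).$$
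All statements below hold for large $n$, uniformly over $y$ and $z$ in bounded sets.

*Step 1: Consequences of concentration.* For $s>0$ define
$$N(s,z)=\ell(s^2,z-2\log s)-k\log s,\qquad M(s,z)=\mathbb E[N(s,z)].$$
We have
$$e^{-N(s,z)}=\mathbb E\big[(s-e^{z/2}\|G'-sG\|_n/h_n)_+^k\,\big|\,G\big],$$
where the integrand is an indicator if $k=0$. Prékopa's theorem shows that $N$ and $M$ are convex in $s$. With $(t,y)=(s^2,z-2\log s)$,
$$M_s=\frac2s(t\Lambda_t-\Lambda_y)-\frac ks.\tag{A.11}$$

Given $X$ with $U=z$, the variable $e^{(z-U_n^*)/2}$ has density proportional to $s^{-k-1}f(z-2\log s)e^{-N(s,z)}$. Let $E_n$ be the event that this density gives mass at least $1/2$ to $[1-\epsilon_n,1+\epsilon_n]$. Call $z$ *good* if $\mathbb P\{E_n\mid U=z\}\ge1/2$. By hypothesis, and because $f$ is positive and continuous, the remaining points have Lebesgue measure $o(1)$ in every bounded interval.

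Put $\delta=100\epsilon_n$. On $E_n$, the density is at least $1/(4\epsilon_n)$ somewhere in $[1-\epsilon_n,1+\epsilon_n]$. It is at most $1/\delta$ somewhere in $[1+\delta/2,1+\delta]$. Hence $N$ increases by at least $\log25-o(1)$ between these points, and convexity gives $N_s(1+\delta,z)\ge1/\delta$. Likewise $N_s(1-\delta,z)\le-1/\delta$. As $N_s$ is always nondecreasing,
$$M_s(1+\delta,z)-M_s(1-\delta,z)\ge1/\delta\qquad\text{for good }z.\tag{A.12}$$

Now let $z$ be good and $1+2\delta\le s\le\sqrt2$. Put $s_1=(1+s)/2$ and $\kappa=M(s_1,z)-M(s,z)$. Let $(t,y)$ and $(t_1,y_1)$ be the points corresponding to $s$ and $s_1$. Since $y_1>y$ and $\lambda$ is nondecreasing, $R(t_1,y_1)\le\kappa+R(t,y)$.

On $E_n$ we have $N(s_1,z)\le N(s,z)$. If $\kappa>0$, Chebyshev's inequality and Proposition 1 therefore give
$$\kappa^2/2\le\operatorname{Var}\{N(s_1,z)-N(s,z)\}\le8\{\kappa+2R(t,y)\}.$$
In all cases $\kappa\le C(1+\sqrt{R(t,y)})$. Convexity gives $M_s(s,z)\ge-\kappa/(s-s_1)$. By (A.11),
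$$\Lambda_y(t,y)\le t\Lambda_t(t,y)+\frac{C(1+\sqrt{R(t,y)})}{s-1}\qquad\text{when }y+\log t\text{ is good}.\tag{A.13}$$

*Step 2: The exponent diverges.* Fix $y$ and choose a good $z\in[y-5,y-4]$. By (A.10)–(A.12), $1/\delta\le C\{1+d(y)\}$. Thus $d(y)\to\infty$ for every $y$.

*Step 3: The power law.* Fix $t\in(1,2)$ with $\beta:=2/t-2t+1>0$. Let $a(y)=\Lambda_t(t,y)$. This function is nondecreasing, and it diverges with $n$ by Step 2 and (A.10). In this step, call $y$ good if $y+\log t$ is good.

By (A.9) and (A.13),
$$\Lambda_y(t,y)\le\{t+o(1)\}a(y)\qquad\text{for good }y.\tag{A.14}$$
At such points, Proposition 1(iii) gives $R(t,y)\ge\{1-o(1)\}a(y)$. On the other hand, apply (A.9), with (A.14) at good points and $\Lambda_y\le3a$ on the remaining set of measure $o(1)$. This gives
$$R(t,y)\le t\int_{y-t}^ya(y')\,dy'+o(a(y))\le t\big\{(t-\tfrac12)a(y)+\tfrac12a(y-\tfrac12)\big\}+o(a(y)).$$
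Hence $a(y-\tfrac12)\ge\{\beta-o(1)\}a(y)$ for good $y$. Every interval $[y,y+\tfrac14]$ contains a good point, so monotonicity gives
$$a(y-\tfrac14)\ge\{\beta-o(1)\}a(y)\qquad\text{for all }y.$$

We now transfer this to $d$. Choosing a good $y'\in[y+1,y+2]$, we get
$$d(y+1)\le\Lambda_y(t,y')\le\{t+o(1)\}a(y+2).$$
For an integer $L\ge1$, convexity and (A.5) give
$$(L+t)d(y)\ge\lambda(y)-\lambda(y-L-t)\ge\Lambda(t,y-t)-\Lambda(t,y-L-t)\ge L\,a(y-L-2).$$
Combining the last three displays,
$$\limsup_n\frac{d(y+1)}{d(y)}\le t\Big(1+\frac tL\Big)\beta^{-4(L+4)}.$$
Let $t\downarrow1$, so that $\beta\to1$, and then let $L\to\infty$. Since $d$ is nondecreasing, $d(y)/d_n\to1$ locally uniformly. This proves the first claim in (A.8). By (A.9) and (A.10), for $t\le2$ we now have $\Lambda_t\asymp\Lambda_y\asymp d_n$ and $R=O(d_n)$.

*Step 4: The size of the exponent.* Differentiating (A.11) and using Proposition 1(iv), for $s$ near $1$,
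$$M_{ss}=2\Lambda_t+4t\Lambda_{tt}-8\Lambda_{ty}+\frac{4\Lambda_{yy}+2\Lambda_y+k}{t}\le C(1+\Lambda_y+\Lambda_{ty})+\frac4t\Lambda_{yy}.$$
The terms $\Lambda_{ty}$ and $\Lambda_{yy}$ integrate in $z$ to boundary values of $\Lambda_t$ and $\Lambda_y$. Hence $\int_0^1M_{ss}(s,z)\,dz\le Cd_n$. Integrate this over $s\in[1-\delta,1+\delta]$, and use $M_{ss}\ge0$ and (A.12). We obtain $1/(2\delta)\le2C\delta d_n$, that is, $d_n\ge c\epsilon_n^{-2}$.

*Step 5: The cost of each direction.* Apply (A.13) with $s=1+\sqrt{\epsilon_n}$ and a good $z\in[0,1]$. By Step 4,
$$\Lambda_y-\Lambda_t\le Cd_n\sqrt{\epsilon_n}+C\sqrt{d_n/\epsilon_n}\le Cd_n\sqrt{\epsilon_n}.$$
Proposition 1(v) with $\rho=\epsilon_n^{1/4}$ then gives $\Lambda(t,y)\ge c\,d_n\log(1/\epsilon_n)$. Since $\Lambda(t,y)=\lambda(0)+O(d_n)$, this completes (A.8). ∎

### A.4. Proofs of Theorems 1 and 2

Let $a_j=K_{1j}/\sum_{i\ge2}K_{1i}$ for $j\ge2$, and put $\bar a=\max_ja_j$. If the denominator vanishes, set $a_j=0$ and $\bar a=1$.

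Suppose that $b_j\in[0,1]$ is a fixed function of $X_1$ and the $j$th unit. Let $\bar b=\mathbb E[K_{12}b_2\mid X_1]/\mu_n(X_1)$. Given $X_1$, both $\sum_jK_{1j}$ and the centered sum $\sum_jK_{1j}(b_j-\bar b)$ have variance at most $Cn\mu_n(X_1)$. Chebyshev's inequality gives
$$\mathbb E\Big[\Big|\sum_ja_jb_j-\bar b\Big|\ \Big|\ X_1\Big]\le\frac{C}{\sqrt{n\mu_n(X_1)}}.\tag{A.15}$$
It also shows that $\bar a\overset p\to0$ under Assumption 2(iii).

For $0<\epsilon\le1/2-c_0$, consider the designs
$$p(u)=\tfrac12+\epsilon\cos(\omega u+\phi),\qquad Y(1)=\cos(\omega U+\phi),\qquad Y(0)=0,$$
with $(\omega,\phi)\in[0,1/\epsilon]\times[0,2\pi]$. They belong to $\mathcal P$. Let $B_n(\epsilon)$ be the uniform average of $\mathbb E[\hat\theta]-\theta$ over these designs.

**Lemma 2.** Under Assumptions 1 and 2, uniformly in $\epsilon$,
$$\mathbb P\{|U_n^*-U|>\epsilon\}\le7B_n(\epsilon)/\epsilon+C\epsilon+o(1).$$

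*Proof.* Write $1/\hat p_1=\psi(S)$. Here $S=\sum_ja_jD_j$, or $S=1/2$ if there is no neighbor, and $\psi$ is the reciprocal of the truncation. The function $\psi$ is Lipschitz, and $|\psi'(s)+4|\le C|s-\frac12|$ almost everywhere.

Condition on all covariates and put $c_j=\cos(\omega U_j+\phi)$. Let $\Psi(\epsilon')$ be the mean of $\psi(S)$ when the $D_j$ have success probabilities $\frac12+\epsilon'c_j$. With $S_{-j}=S-a_jD_j$ and $0\le\epsilon'\le\epsilon$,
$$\Psi'(\epsilon')=\sum_jc_j\,\mathbb E[\psi(S_{-j}+a_j)-\psi(S_{-j})]=-4\sum_ja_jc_j+O(\epsilon+\sqrt{\bar a}),$$
because $\mathbb E|S_{-j}-\frac12|\le\epsilon+2\sqrt{\bar a}$. Also $\Psi(0)=2+O(\sqrt{\bar a})$, and $\Psi(0)$ does not depend on $(\omega,\phi)$.

The bias is the expectation of
$$c_1\{(\tfrac12+\epsilon c_1)\Psi(\epsilon)-1\}=c_1\Big\{\frac{\Psi(0)}2-1\Big\}+2\epsilon c_1\Big(c_1-\sum_ja_jc_j\Big)+O\big(\epsilon^2+\epsilon\sqrt{\bar a}\big).$$
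Averaging over $\phi$ removes the first term. Averaging also over $\omega$, with $\operatorname{sinc}x=(\sin x)/x$, gives
$$\frac{B_n(\epsilon)}\epsilon=\mathbb E\Big[1-\sum_ja_j\operatorname{sinc}\frac{U_j-U_1}\epsilon\Big]+O(\epsilon)+o(1).$$
Now $1-\operatorname{sinc}x\ge\frac17\mathbb I\{|x|>1\}$. Apply (A.15) with $b_j=\mathbb I\{|U_j-U_1|>\epsilon\}$. ∎

*Proof of Theorem 1.* Suppose that Condition P holds. By (A.15) with $b_j=D_j$, Proposition 2(i), and continuity of $p$, we have $\hat p_1-p(U_1)\overset p\to0$. Let $\tilde\theta$ be (3.1) computed with the true propensity score. Then
$$\mathbb E|\hat\theta-\tilde\theta|\le C\,\mathbb E\big[|Y_1|\,|\hat p_1-p(U_1)|\big]\to0,\tag{A.16}$$
and $\tilde\theta\overset p\to\theta$ by the law of large numbers.

Conversely, suppose that $\hat\theta$ is consistent for every design. It is uniformly bounded on $\mathcal P$, so bounded convergence gives $B_n(\epsilon)\to0$ for each fixed $\epsilon$. By Lemma 2,
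$$\limsup_n\mathbb P\{|U_n^*-U|>\epsilon\}\le C\epsilon$$
for all small $\epsilon$. Hence $U_n^*-U\overset p\to0$, and Proposition 2(ii) applies for some $\epsilon_n\to0$. ∎

*Proof of Theorem 2(i).* Suppose that the worst-case bias is $o(r_n)$ along a subsequence. Along it, choose $\epsilon_n=o(r_n)$ such that this bias is $o(\epsilon_n)$. Lemma 2 gives $\mathbb P\{|U_n^*-U|>\epsilon_n\}\to0$.

By both parts of Proposition 2 and Assumption 2(iii), with probability tending to one,
$$\log n\ge-\log\mu_n(X)\ge c\,\alpha_n\log(1/\epsilon_n)\ge c'\epsilon_n^{-2}\log(1/\epsilon_n).$$
But $r_n^{-2}\log(1/r_n)\asymp\log n$ and $\epsilon_n=o(r_n)$, which is a contradiction. ∎

*Proof of Theorem 2(ii).* Write $q=q_n$, $T=\log(\|X\|_n^2/q)$, and $T'=\log(\|X'\|_n^2/q)$. Since $T=U+\log(\chi_q^2/q)$,
$$\mathbb E|T-U|\le Cq^{-1/2},\qquad\mathbb E[e^{|T|}]\le C.$$
The event $A=\{|T|\le\frac12\log q\}$ therefore has probability at least $1-Cq^{-1/2}$.

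First consider the effective sample size. Restrict $U'$ to $[\frac12\log q,\frac12\log q+1]$, which has probability at least $e^{-C\sqrt q}$. A Euclidean ball of radius $1/2$ in $\mathbb R^q$ has volume at least $q^{-q/2}$. On $A$, the conditional density of the first $q$ scores of $X'$ is at least $q^{-q/4}e^{-Cq}$ throughout such a ball around the scores of $X$. Thus, on $A$ and for large $n$,
$$\mu_n(X)\ge q^{-3q/4}e^{-Cq}\ge n^{-4/5}.$$
In particular, Assumption 2(iii) holds.

Next, on $A$, any $X'$ with $\|X'-X\|_n\le1$ satisfies
$$|T'-T|\le4q^{-1/2}e^{-T/2}\le1.$$
The kernel weight depends on $X'$ only through its first $q$ scores. Given these scores, $U'$ has density proportional to
$$f(\zeta)\exp\{-qJ(\zeta-T')/2\},\qquad J(a)=e^{-a}+a-1.$$
The integral of this function is at least $cq^{-1/2}\exp(-Ce^{|T'|})$. For $q^{-1/2}\le\rho\le1$, we have $J(a)\ge c\rho|a|$ when $|a|\ge\rho$. The integral over $\{|\zeta-T'|>\rho\}$ is thus at most $Cq^{-1/2}e^{-cq\rho^2}$.

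The conditional probability that $|U'-T'|>\rho$ is therefore at most $C\exp(Ce^{|T'|}-cq\rho^2)$. Integrating over $\rho$ bounds the conditional mean of $\min(|U'-T'|,1)$ by $Cq^{-1/2}e^{|T'|/2}$. Collecting these bounds,
$$\mathbb E[\min(|U_n^*-U|,1)]\le Cq^{-1/2}.$$
By (A.15), $\mathbb E|\hat p_1-p(U_1)|\le C(q^{-1/2}+n^{-1/10})$ uniformly over $\mathcal P$. The claim follows from (A.16) and $\mathbb E|\tilde\theta-\theta|\le Cn^{-1/2}$. ∎

### A.5. Proofs of the Corollaries

Since $\varphi_n\le1$, Condition P implies that $-\log\varphi_n(h_n)/\alpha_n\to\infty$. It therefore implies
$$\varphi_n(h_n)\to0,\qquad\frac{\log\varphi_n(Lh_n)}{\log\varphi_n(h_n)}\to1\quad\text{for every }L>0.\tag{A.17}$$

*Proof of Corollary 1.* Write $m=m_n$. On the ball $\{\|x\|_n\le h\}$ with $x(0)=0$, the squared grid increments sum to at most $4mh^2$. The Gaussian density of the increments then gives
$$\log\varphi_n(h)=\tfrac m2\log(mh^2)+b_m+O(m^2h^2),\tag{A.18}$$
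where $b_m=O(m)$ does not depend on $h$. If $mh_n^2\to0$, Condition P thus holds exactly when $m\to\infty$, and then $\alpha_n\sim m$.

Suppose instead that Condition P holds and $mh_n^2\ge c$ along a subsequence. The small ball bound for the uniform norm of Brownian motion gives $\varphi_n(h)\ge ce^{-C/h^2}$. So $h_n\to0$ by (A.17).

The covariance eigenvalues for $\|\cdot\|_n$ are
$$\Big\{2m\sin\frac{(2j-1)\pi}{4m+2}\Big\}^{-2}\ge\frac1{10j^2},\qquad j\le m.$$
For $J\le m$ this gives
$$\varphi_n(h)\le\mathbb P\{\chi_J^2\le10J^2h^2\}\le(10eJh^2)^{J/2}.$$
Taking $J=\lfloor c'/h_n^2\rfloor$ with $c'$ small, we get $-\log\varphi_n(h_n)\ge c''/h_n^2$. Together with the lower bound on $\varphi_n$, this contradicts (A.17) for large $L$. Part (i) follows.

Under Condition P, (A.18) and Proposition 2(i) give
$$-\log\mu_n(X)=\tfrac m2\log\{1/(mh_n^2)\}+O_p(m).$$
Since $mh_n^2\to0$, Assumption 2(iii) forces $m=o(\log n)$. Conversely, if $m\to\infty$ and $m=o(\log n)$, the choice $mh_n^2=n^{-1/m}$ satisfies both Condition P and Assumption 2(iii). Theorem 1 gives part (ii). ∎

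*Proof of Corollary 2.* In (i), the convex function $y\mapsto-\log\varphi(e^{-y})$ is asymptotic to $Cy^\eta$. By the monotone density theorem (Bingham, Goldie, and Teugels 1987, Theorem 1.7.2), its derivative is asymptotic to $C\eta y^{\eta-1}$. Condition P follows with $\alpha_n=C\eta(\log(1/h_n))^{\eta-1}$.

In the first case of (ii), the log ratio in (4.1) is bounded. In the second case, (A.17) fails for large $L$. Apply Theorem 1.

Finally, for eigenvalues $\sigma_j^2=e^{-j^\nu}$ and iid standard normal $\xi_j$,
$$\prod_j\mathbb P\{\sigma_j^2\xi_j^2\le h^2/(2j^2)\}\le\varphi(h)\le\prod_j\mathbb P\{\sigma_j^2\xi_j^2\le h^2\}.$$
With $y=2\log(1/h)$, both products have logarithm $-\frac12\sum_j(y-j^\nu)_++O(y^{1/\nu}\log y)$. This gives $\eta=1+1/\nu$. ∎
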